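# The Sample Complexity of Boosting with Misclassification Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a weak learner has advantage $\gamma$ and needs $m/(1-2\eta')^k$ examples at noise rate $\eta'$. For a fixed noise rate $\eta$ and $k\ne3$, we boost it efficiently to error $\eta+\tau$ using $O(m\gamma^{-2}(\tau+\gamma)^{-\max\{1,k-2\}})$ examples, provided $m$ is not too small. This is optimal up to a constant factor among filtering boosters, and among all black-box boosters if the weak learner may keep state between calls.

## 1 Introduction

Boosting is still possible when each label is flipped independently with probability $\eta$. Kalai and Servedio [8] showed that a noise-tolerant weak learner can be boosted to error $\eta+\tau$ for any $\tau>0$. They also showed that efficient black-box boosters cannot in general pass the noise rate, if one-way functions exist. The martingale boosters of Long and Servedio [10, 11] reach the same accuracy with a much simpler analysis.

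Less is known about how much data this takes. The main theorem of [10] (Theorem 6 there) bounds the number of examples by an unspecified polynomial. The difficulty is that reweighting noisy data makes it noisier. As the error approaches $\eta$, the weak learner must be run at noise rates approaching $1/2$, where it needs more examples.

Suppose it needs $m/(1-2\eta')^k$ examples at rate $\eta'$. For fixed $\eta$, the analysis in [10] then spends $\tilde O(m\gamma^{-8}\tau^{-k-1})$ examples on the weak learner alone. The adaptive booster of [11] makes polynomially fewer calls, but treats noise in the same way.

**1.1 Our contribution** We give a booster, `LadderBoost`, that works under the assumptions of [10]. For fixed $\eta$ and $k\neq 3$ it reaches error $\eta+\tau$ from

$$O\!\left(\frac{m}{\gamma^2(\tau+\gamma)^{\max\{1,\,k-2\}}}\right)$$

examples, plus a term that does not depend on $m$. In the typical case $k=2$, the bound $\tilde O(m/(\gamma^8\tau^3))$ becomes $O(m/(\gamma^2(\tau+\gamma)))$. The value $\tau=0$ is allowed. For $k>3$, boosting all the way to the noise rate costs a constant times as many examples as a single call to the weak learner at noise rate $1/2-\gamma$. Theorem 1 gives the bound for all $\eta$.

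Theorem 2 is an unconditional lower bound that matches Theorem 1 up to a constant factor, simultaneously in $m,\gamma,\eta$ and $\tau$. It applies when $\tau$ and $\gamma$ are small compared with $1-2\eta$, and $m$ exceeds $\gamma^{-2}$ by a polylogarithmic factor. At the critical exponent $k=3$ a polylogarithmic gap remains.

The weak learner in Theorem 2 remembers earlier calls, although it needs no memory against boosters that use each example in only one call. For memoryless weak learners and boosters that reuse examples, we prove a weaker bound (Theorem 3). It is tight up to logarithmic factors when $k\ge3$ and $\tau=O(\gamma\eta)$.

**1.2 Organization** Section 3 outlines the booster and compares it with earlier work. Section 4 amplifies the advantage of the weak learner at one noise rate, and Section 5 sets up a potential that compares progress at different rates. Section 6 adds sampling error and proves the upper bound. Section 7 and Appendix A contain the lower bounds.

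## 2 Preliminaries

Fix a target $c:X\to\{0,1\}$ and a distribution $\mathcal D$, and put $\chi=2c-1$. The oracle $EX(c,\mathcal D,\eta)$ returns $x\sim\mathcal D$ with the label $c(x)$ flipped with probability $\eta$. We call $1-2\eta$ the *signal* of the oracle. The *correlation* of a hypothesis $h$ is $\mathbf E[\chi\cdot(2h-1)]$, so advantage $\gamma$ means correlation at least $2\gamma$. For $q\in[0,1]$ we write $\bar q=\min\{q,1-q\}$.

Fix a real $k\ge2$ and let $M(s)=\lceil m/s^k\rceil$. Unspecified constants may depend on $k$ and on nothing else.

**Definition 1.** *An algorithm $A$ is a* weak learner for $c$ with parameters $(\gamma,m,\delta_0)$ *if the following holds for every $s\in(0,1]$ and every distribution $\mathcal D'$. Given $s$ and $M(s)$ draws from $EX(c,\mathcal D',(1-s)/2)$, with probability at least $1-\delta_0$ it returns a hypothesis with advantage $\gamma$ under $\mathcal D'$. If $A$ keeps state between calls, this must hold after every history.*

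Every noise-tolerant weak learner in the sense of [10] satisfies this for some $m$ and $k$, once its confidence is fixed. Exponents below 2 are of no interest, since deciding the label of one point at signal $s$ takes $\Omega(1/s^2)$ examples. We assume $m\ge\ln(1/\delta_0)$.

As in [10], the booster knows $\eta\in(0,1/2)$. The desired error is $\epsilon=\eta+\tau<1/2$, where $\tau\ge0$. Put

$$\sigma=1-2\eta,\qquad \eta_*=\frac{\eta}{1+\gamma},\qquad \Delta=\epsilon-\eta_*=\Theta(\tau+\gamma\eta),\qquad \theta=\frac{\Delta}{\epsilon}\ge\frac{2\gamma}3 .$$

If $\sigma\le2\gamma$, one call to $A$ already gives error at most $\eta$. So we assume $\sigma>2\gamma$, which implies $1-2\eta_*\le2\sigma$. Our bounds involve

$$\Gamma=\begin{cases}\sigma^{3-k}\ln(1/\epsilon)&\text{if }k<3,\\ \ln(1/\epsilon)+\ln^3(2/\theta)&\text{if }k=3,\\ \ln(1/\epsilon)+\theta^{3-k}&\text{if }k>3.\end{cases}$$

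## 3 High-level structure of the boosting algorithm

The booster assigns each instance to one of $O(\log(1/\Delta))$ *levels*. A level is a rough forecast of the probability that the label is 1. Levels are grouped into *bands* according to the signal at which they can be rebalanced. In each stage the booster selects one band, runs a short walk on it using the weak learner, splits the levels by the outcome of the walk, and reassigns the pieces.

Here is the intuition for the bound when $\eta$ is constant. A region with error rate $\eta_*+s$ can be rebalanced at signal about $s$. Changing its error rate by about $s$ takes $(s/\gamma)^2$ calls. The region matters only if its probability is at least about $\Delta/s$. Its cost should therefore be

$$\Big(\frac s\gamma\Big)^2\cdot\frac m{s^k}\cdot\frac s\Delta=\frac{m\,s^{3-k}}{\gamma^2\Delta}.$$

Small impure regions dominate when $k<3$, and large, nearly finished regions dominate when $k>3$.

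**3.1 Relation to previous boosting algorithms** Splitting and merging under a concave potential is due to Mansour and McAllester [12]. Our filter is that of Kalai and Servedio [8], applied with a forecast in place of the true class frequency. The walk follows martingale boosting [10], but it shares one hypothesis per step, as Boost-by-Majority does [6], and it withholds instances with a large vote, as in [4]. Weights of the form $|c-q|$ appear in [2], nested boosters in [5], and unbiased noise-corrected losses in [13]. The new part of the upper bound is the choice of signal from stage to stage, guided by a potential whose curvature reflects the price of each band.

Diakonikolas et al. [4] boost under Massart noise. They need a weak learner that tolerates Massart noise, and they measure advantage and error against the noisy labels, so their theorem does not cover our setting. Their bound charges every call at the highest noise rate. With our sample sizes and constant $\eta$, its leading term would be $\tilde O(m\gamma^{-2}\tau^{-k})$. Sample-efficient agnostic boosters such as [3] likewise need a different kind of weak learner.

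Without noise, sample complexity is studied in [9] in terms of the VC dimension of the base class, and in [1] in terms of $m$. The latter paper shows that smooth boosting has overhead $\tilde\Theta(1/\gamma^2)$. It also notes that, for a distribution-independent weak learner for a known class, an inefficient algorithm has overhead $O(1/\gamma)$. So the model matters in a lower bound of order $1/\gamma^2$.

Our lower bound uses noisy copies of the target as in [6], a biased target as in [8], and memorization as in [7]. Its new part is an accounting argument that charges each informative call to the training examples it uses up.

## 4 Boosting at a single noise rate

We first show how to find a hypothesis that is correlated with the residual of a forecast $q$. The forecast need not be accurate, and the simulated noise is exactly uniform.

**Lemma 1.** *Let $U\subseteq X$, $q:U\to(0,1)$ and $0<\lambda\le\sigma$, with $(1-\lambda)\bar q\ge\eta_*$ on $U$. There is a filter that accepts a draw from $EX(c,\mathcal D,\eta)$ with probability at least $\mathbf E[1_U\bar q]$, and whose output is a noisy oracle for $c$ with signal $\lambda/2$ under some distribution $\mathcal D'$. If $g$ has advantage $\gamma$ under $\mathcal D'$, then $h=2g-1$ satisfies*

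$$\mathbf E[1_U(c-q)h]\ge\gamma\,\mathbf E[1_U\bar q].$$

*Proof.* Let $r(x)$ lie on the same side of $1/2$ as $q(x)$, with $\bar r=\min\{(1+\gamma)\bar q,1/2\}$. Then $(1-\lambda)\bar r\ge\eta$ and $|r-q|\le\gamma\bar q$.

Fix $x\in U$. For bits $a,z$ let $P(z|a)=|a-r(x)|(1\pm\lambda/2)/2$, with the plus sign when $z=a$. On a draw $(x,y)$ the filter outputs $(x,z)$ with probability

$$P'(z|y)=\frac{(1-\eta)P(z|y)-\eta P(z|1-y)}{\sigma},$$

and otherwise rejects. It rejects all points outside $U$.

These probabilities are legitimate. With $w=|y-r(x)|\in[\bar r,1-\bar r]$ we have

$$2\sigma P'(z|y)\ge(w-\eta)-\tfrac\lambda2(w+\eta-2w\eta)\ge(1-\lambda)w-\eta\ge0$$

and $P'(0|y)+P'(1|y)=(w-\eta)/\sigma\le1$.

Since $(1-\eta)P'(z|a)+\eta P'(z|1-a)=P(z|a)$, a point $x\in U$ is accepted with probability $|c(x)-r(x)|\ge\bar q(x)$, and its label then has signal exactly $\lambda/2$. The advantage of $g$ gives

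$$\mathbf E[1_U(c-r)h]\ge2\gamma\,\mathbf E[1_U|c-r|]\ge2\gamma\,\mathbf E[1_U\bar q].$$

Replacing $r$ by $q$ loses at most $\gamma\,\mathbf E[1_U\bar q]$. □

The procedure `Walk` raises the advantage from $\gamma$ to $\Omega(s)$ while keeping the signal at $\Omega(s)$. Its inputs are a set $B$, a forecast $q$, a number $0<s\le1/2$ with $(1-s)\bar q\ge\eta_*$ on $B$, and a number $V_0$ with $0<V_0\le V:=\mathbf E[1_B\bar q]$.

Let $b=\lceil s/\gamma\rceil$ and $\beta=s/(2b)\le\gamma/2$. Start with $Z\equiv0$ and repeat the following $b^2$ times.

1. Put $U=\{x\in B:|Z(x)|<b\}$ and $q'=q+\beta\bar qZ$.
2. Pass $\lceil32M(s/4)/V_0\rceil$ fresh examples through the filter for $(U,q',s/2)$. If fewer than $M(s/4)$ are accepted, stop.
3. Run $A$ on the first $M(s/4)$ accepted examples to obtain $h:X\to\{-1,1\}$, and add $1_Uh$ to $Z$.

**Lemma 2.** *With probability at least $1-2b^2\delta_0$, the final function $Z:X\to\{-b,\dots,b\}$ satisfies $\mathbf E[1_B(c-q)Z/b]\ge sV/8$.*

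*Proof.* We have $\overline{q'}\ge(1-s/2)\bar q$, so $(1-s/2)\overline{q'}\ge\eta_*$. Also $s\le1-2\eta_*\le2\sigma$. Thus Lemma 1 applies.

Write $V_U=\mathbf E[1_U\bar q]$. While $V_U\ge V/2$, the acceptance probability is at least $V/4$, so by a Chernoff bound step 2 stops with probability at most $e^{-M(s/4)}\le\delta_0$. Assume that no such stop occurs and that every call succeeds.

Consider $G=\mathbf E[1_B(2\beta(c-q)Z-\beta^2\bar qZ^2)]$, which starts at 0. Each round increases it by

$$2\beta\,\mathbf E[1_U(c-q')h]-\beta^2V_U\ge(\beta\gamma-\beta^2)V_U\ge\beta^2V_U.$$

The set $U$ only shrinks. If $V_U\ge V/2$ at the end, then all rounds were completed and $G\ge b^2\beta^2V/2=s^2V/8$. Otherwise $G\ge0$ and $\mathbf E[1_B\beta^2\bar qZ^2]\ge s^2V/8$. In both cases $2\beta\,\mathbf E[1_B(c-q)Z]\ge s^2V/8$, and $2\beta=s/b$. □

## 5 Boosting across noise rates

**5.1 Levels, bands and the potential** Let $n$ be the least integer with $(\frac12-\eta_*)(\frac{31}{32})^n\le\Delta/4$, so that $1\le n=O(\log(1/\Delta))$. Let $t_1<\dots<t_{2n+1}$ be the numbers $\eta_*+(\frac12-\eta_*)(\frac{31}{32})^i$ for $0\le i\le n$, together with their reflections about $1/2$. Put $t_0=0$ and $t_{2n+2}=1$.

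For $0\le j\le2n+1$, *level* $j$ corresponds to the interval $I_j=[t_j,t_{j+1}]$. It predicts 0 if $j\le n$, and 1 otherwise. Let $q_j$ be the endpoint of $I_j$ nearer to $1/2$, and let $e_j=\bar q_j-\eta_*$. The two outermost levels have $e_j\le\Delta/4$. The other levels, which we call *inner*, have $e_j>\Delta/4$ and $|I_j|=e_j/32$.

For $s\in\{\frac12,\frac14,\dots\}$, *band* $s$ consists of the inner levels with $s\le e_j/\bar q_j<2s$. These levels satisfy $(1-s)\bar q_j\ge\eta_*$, as `Walk` requires. Let $\mathcal S$ be the set of nonempty bands. Each $s\in\mathcal S$ satisfies $\theta/8\le s\le2\sigma$.

Let $n_s$ be the number of levels in band $s$. For $s\le1/4$ the band has $s\eta_*\le e_j\le4s\eta_*$, so $n_s=O(1)$. Band $1/2$ has $e_j\ge\max\{\eta_*,\Delta/4\}\ge\epsilon/5$, so $n_{1/2}=O(\ln(1/\epsilon))$. Define

$$W=\sum_{s\in\mathcal S}(n_ss^{3-k})^{1/3},\qquad \pi_s=\frac{(n_ss^{3-k})^{1/3}}{2W}+\frac1{2|\mathcal S|}.$$

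The $\pi_s$ sum to 1. Summing the geometric series in $W$, or counting its terms when $k=3$, gives $W^3=O(\Gamma)$.

Set $\alpha_j=\pi_s/n_s$ for $j$ in band $s$, and $\alpha_0=\alpha_{2n+1}=0$. For $1\le j\le2n+1$ let $a_j=\alpha_{j-1}+\alpha_j$. Then $a_j\ge\alpha:=1/(4n^2)$. Define affine losses by

$$\ell_0(p)=p-\eta_*,\qquad \ell_j(p)=\ell_{j-1}(p)+a_j(t_j-p).\tag{1}$$

The $a_j$ are symmetric and sum to 2, so $\ell_{2n+1-j}(1-p)=\ell_j(p)$. For $j\le n$, the number $\ell_j(p)+\eta_*$ is a convex combination of $p,t_1,\dots,t_j$. Hence for $p\in[0,1]$ every $\ell_j(p)+\eta_*$ lies in $[0,1]$, and

$$|\ell_j(p)|\le|p-\eta_*|+e_j\qquad(j\le n).\tag{2}$$

An *assignment* is a map $J$ from $X$ to the levels. Let $\mathrm{ex}(J)$ be the error of its predictions minus $\eta_*$. Our goal is $\mathrm{ex}(J)\le\Delta$. Define

$$\Psi(J)=\mathbf E[\ell_{J(x)}(c(x))]\in[-1,1],\qquad S=\Delta+|\Psi(J)|,\qquad R_s=\mathbf E\big[e_J\,1[J\in\text{band }s]\big].$$

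We call $\Psi$ the *potential*.

**5.2 Making progress** Put $\xi=10^{-5}\alpha^2$. Say that $J$ is *calibrated* if $\Psi(f\circ J)\ge\Psi(J)-4\xi S$ for every map $f$ from levels to levels. A calibrated assignment that is not yet accurate must put substantial weight on the bands.

**Lemma 3.** *If $J$ is calibrated and $\mathrm{ex}(J)>\Delta/2$, then $R:=\sum_sR_s\ge S/20$.*

*Proof.* Let $p_j=\Pr[c=1\mid J=j]$ and $\zeta=\mathbf E[\mathrm{dist}(p_J,I_J)]$. If $p_j\notin I_j$, then by (1), moving level $j$ one step toward $p_j$ lowers its loss by at least $\alpha\cdot\mathrm{dist}(p_j,I_j)$. So $\zeta\le4\xi S/\alpha\le S/18$.

Let $u_j$ be the error rate on level $j$ minus $\eta_*$. Then $u_j\le e_j+\mathrm{dist}(p_j,I_j)$. Since $\mathbf E[e_J]\le R+\Delta/4$,

$$\Delta/2<\mathbf E[u_J]\le\mathbf E[(u_J)_+]\le R+\Delta/4+\zeta.$$

This gives $\Delta\le4(R+\zeta)$. Because $\mathbf E[u_J]>0$, we also have $\mathbf E|u_J|\le2\mathbf E[(u_J)_+]$. By (2) and symmetry,

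$$|\Psi(J)|\le\mathbf E|u_J|+\mathbf E[e_J]\le3R+3\Delta/4+2\zeta.$$

Therefore $S\le10R+9\zeta\le10R+S/2$. □

Now fix a band $s$, and run `Walk` with $B=\{x:J(x)\in\text{band }s\}$ and $q(x)=q_{J(x)}$. Let $\mathcal F(J,Z)$ be the family of assignments

$$x\mapsto f\big(J(x),1[Z(x)\ge z]\big),$$

where $z\in\{-b+1,\dots,b\}$ and $f$ is an arbitrary map into the levels.

**Lemma 4.** *If $Z$ satisfies the conclusion of Lemma 2, then some member of $\mathcal F(J,Z)$ has potential at most $\Psi(J)-\pi_sR_s/(32n_s)$.*

*Proof.* We choose a member at random. Take $z$ uniform, and let $h(x)=1$ if $Z(x)\ge z$ and $h(x)=-1$ otherwise. The mean of $h(x)$ is $Z(x)/b$. For each level $j$ in the band, move the part with $h=1$ to level $j+1$ with probability $\alpha_j/a_{j+1}$. Move the part with $h=-1$ to level $j-1$ with probability $\alpha_j/a_j$.

By (1), the expected change in loss at a point is $\alpha_j(t_{j+1}-c)$ in the first case and $\alpha_j(c-t_j)$ in the second. Both are at most $\alpha_j(e_j/32-h(c-q_j))$. The expected change in $\Psi$ is thus at most $(\pi_s/n_s)(R_s/32-sV/8)$. Finally, $sV\ge R_s/2$ by the definition of a band. □

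## 6 Complexity issues: running `LadderBoost` with a noisy oracle

**6.1 Dealing with sampling error** Call an estimate of a number $\mu$ *good* if it is within $\xi(\Delta+|\mu|)$ of $\mu$.

**Fact 5.** *A good estimate of any one of $\Psi(J)$, $\mathrm{ex}(J)$ and $R_s$ can be obtained, with probability $1-\delta'$, from $O\big(\epsilon(\xi\sigma\Delta)^{-2}\ln(2/\delta')\big)$ examples.*

*Proof.* Each quantity has the form $\mu=\mathbf E[\psi(x,c(x))]$, where $\psi(x,p)$ is affine in $p$ and $\psi+\eta_*\in[0,1]$ for $p\in\{0,1\}$. For a noisy example $(x,y)$, the variable $\psi(x,(y-\eta)/\sigma)$ has mean $\mu$ and magnitude at most $2/\sigma$. Its variance is at most

$$(\mu+\eta_*)+\frac{\eta}{\sigma^2}\le\frac{3\epsilon}{\sigma^2\Delta^2}(\Delta+|\mu|)^2.$$

Bernstein's inequality completes the proof. □

**Fact 6.** *Let $\mathcal F$ be a family of assignments that is closed under composition with maps of the levels. Suppose that all estimates of $\Psi$ on $\mathcal F$ are good and that $J'$ has the least estimate. Then $J'$ is calibrated. If some member has potential at most $v$, then $\Psi(J')\le v+4\xi(\Delta+|v|)$.*

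*Proof.* Suppose that $J''\in\mathcal F$ has $g=\Psi(J')-\Psi(J'')>0$. For every $v$ between the two potentials,

$$g\le\xi\big(2\Delta+|\Psi(J')|+|\Psi(J'')|\big)\le\xi(2\Delta+2|v|+g).$$

So $g\le4\xi(\Delta+|v|)$. This proves the second claim, and taking $v=\Psi(J')$ proves the first. □

**6.2 The algorithm** `LadderBoost` begins with the constant assignment $J$ of least estimated potential. It then repeats the following stage, drawing fresh examples for each step.

1. Estimate $\mathrm{ex}(J)$ and all the $R_s$. If the estimate of $\mathrm{ex}(J)$ is at most $3\Delta/4$, output the predictions of $J$.
2. Choose the band $s$ that maximizes $\hat R_s/\pi_s$, where $\hat R_s$ is the estimate of $R_s$. Run `Walk` on it with $V_0=\hat R_s/(4s)$.
3. Replace $J$ by the member of $\mathcal F(J,Z)$ of least estimated potential.

For each $z$, the minimization in step 3 splits into independent choices for the $4n+4$ arguments of $f$. The running time is therefore polynomial. The output is a branching program over the weak hypotheses and uses no random bits of its own.

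**Theorem 1.** *Let $\tau\ge0$ and $0<\delta<1/2$. Let $A$ be a weak learner with parameters $(\gamma,m,\delta_0)$, where $\delta_0\le\kappa\delta\gamma^2/\ln^4(1/\Delta)$ for a sufficiently small constant $\kappa$. With probability at least $1-\delta$,* `LadderBoost` *outputs $h$ with $\Pr_{\mathcal D}[h(x)\ne c(x)]\le\eta+\tau$, after*

$$O\!\left(\frac{m\,\Gamma}{\gamma^2\Delta}\right)+\frac{\epsilon}{\sigma^2\Delta^2}\,\mathrm{polylog}\frac1{\gamma\Delta\delta}$$

*calls to $EX(c,\mathcal D,\eta)$ and $O(\gamma^{-2}\ln^4(1/\Delta))$ calls to $A$.*

*Proof.* Suppose for now that all estimates are good and that every run of `Walk` on legal inputs succeeds. By Fact 6, every assignment reached is calibrated. If the algorithm stops, then $\mathrm{ex}(J)\le\Delta$, as required. If it continues, then $\mathrm{ex}(J)>\Delta/2$, and Lemma 3 gives

$$\sum_s\hat R_s\ge(1-\xi)S/20-n\xi\Delta\ge S/25.$$

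The chosen band thus has $\hat R_s\ge\pi_sS/25$. This makes $\xi\Delta\le\hat R_s/100$, so $R_s\ge\hat R_s/2\ge\pi_sS/50$. In particular $V_0\le R_s/(2s)\le V$, and the inputs to `Walk` are legal.

By Lemma 4, some member of $\mathcal F(J,Z)$ has potential at most $v=\Psi(J)-\pi_s^2S/(1600n_s)$. We have $\Delta+|v|\le2S$ and $\pi_s^2/n_s\ge\alpha^2$. So by Fact 6 the stage lowers the potential by at least $d_sS$, where

$$d_s=\frac{\pi_s^2}{2000\,n_s}.$$

The intervals $[\Psi-d_sS,\Psi]$ belonging to different stages lie in $[-1,1]$ and have disjoint interiors. Every point $t$ of such an interval satisfies $\Delta+|t|\le2S$. Summing over the stages,

$$\sum\frac{d_s}{S}\le4\int_{-1}^1\frac{dt}{(\Delta+|t|)^2}\le\frac8\Delta,\qquad \sum d_s\le2\int_{-1}^1\frac{dt}{\Delta+|t|}=O\Big(\ln\frac1\Delta\Big).\tag{3}$$

Since $d_s=\Omega(n^{-3})$, there are $O(\ln^4(1/\Delta))$ stages.

As $s\ge\theta/8\ge\gamma/12$, we have $b=O(s/\gamma)$. The number of examples that `Walk` draws in one stage is therefore

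$$O\!\left(\frac{s^2}{\gamma^2}\cdot\frac m{s^k}\cdot\frac s{\pi_sS}\right)=O\!\left(\frac{mW^3}{\gamma^2}\cdot\frac{d_s}S\right),$$

where we used $n_ss^{3-k}\le8W^3\pi_s^3$. By (3) and $W^3=O(\Gamma)$, these numbers sum to $O(m\Gamma/(\gamma^2\Delta))$.

It remains to bound the chance of a first failure within the stated number of stages. The walks contribute at most $\delta/2$, by Lemma 2 and the choice of $\delta_0$. For the estimates, note that $\ln|\mathcal F(J,Z)|=O(n\ln(2n)+\ln(1/\gamma))$. By Fact 5 and a union bound, the second term in the theorem suffices to make all of them good with probability $1-\delta/2$. □

Since $\Gamma=\Omega(\sigma)$ and $\sigma,\theta=\Omega(\gamma)$, the first term dominates whenever $m\ge\gamma^{-2}\,\mathrm{polylog}(1/(\gamma\Delta\delta))$.

## 7 A matching lower bound

**7.1 The model** An *$(N,Q)$-booster* receives $N$ training examples from $EX(c,\mathcal D,\eta)$. It may call $A$ adaptively, with any $s$ and any list of $M(s)$ labeled points, provided that the lists have total length at most $Q$. It receives the full truth table of each reply, and its computation is unrestricted.

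It is a *filtering* booster if it submits only training points, possibly relabeled, and uses each draw in at most one call. `LadderBoost` and the boosters of [8, 10, 11] are of this kind.

Throughout this section $N\le m\Gamma/(\gamma^2\Delta)$, and

$$\tau+\gamma\le\kappa_0\sigma,\qquad m\ge C\gamma^{-2}\ln^2\frac1{\gamma\Delta\delta_0},\tag{4}$$

where $\kappa_0\le10^{-3}$ is a sufficiently small constant and $C$ is a sufficiently large one.

**7.2 The target and the weak learner** Put

$$\omega=120\gamma,\qquad\rho_0=(1-2\omega)\eta,\qquad\Delta'=\epsilon-\rho_0 .$$

Then $\Delta\le\Delta'\le360\Delta$ and $4\Delta'\le\frac12-\rho_0$. The construction has two parameters, an integer $T\ge0$ and a number $d\in[4\Delta',\frac12-\rho_0]$. Let $\rho_1=\rho_0+d$ and $\mu=4\Delta'/d$.

The domain consists of two blocks $X_0$ and $X_1$. Each is an array with $L=\lceil C(N+Q)^2/\Delta^2\rceil$ rows and $L'=Q+100Q\cdot4^T$ columns. Independently in each row of $X_j$, one uniformly random point is *live*, and it is positive with probability $\rho_j$. All other points are negative. The distribution $\mathcal D$ picks $X_1$ with probability $\mu$ and $X_0$ otherwise, and returns the live point of a uniform row.

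A *hint for block $j$* is a random function with independent values, which agrees with $c$ with probability $\frac12+4\gamma$ at each point of $X_j$ and with probability $\frac12$ elsewhere.

The weak learner keeps the set $K$ of all points it has seen, including those of the current list $(x_i,y_i)_{i\le M}$. Position $i$ is *stale* if $x_i$ occurred in an earlier call or at an earlier position, and *fresh* otherwise. Let $\hat b_j=\frac1M\sum_i1_{X_j}(x_i)\chi(x_i)$. The learner follows the first rule that applies.

1. If $|\hat b_0|+|\hat b_1|\ge4\gamma$, it returns the function equal to $1[\hat b_j\ge0]$ on each $X_j$.
2. If for some bit $a$ at least $5\gamma M$ stale positions have $c(x_i)=a$, it returns $c$ on $K$ and $1-a$ elsewhere.
3. Let $X_j$ be the first block containing at least half the list. If $\frac1M\sum_i1_{X_j}(x_i)\chi(x_i)(2y_i-1)\ge s/2-\gamma$, it returns $c$ on $K$ and a new hint for block $j$ elsewhere.
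4. Otherwise it returns the constant 0.

**Lemma 7.** *For every $c$, this is a weak learner with parameters $(\gamma,m,\delta_0)$.*

*Proof.* Let the list be drawn from $EX(c,\mathcal D',(1-s)/2)$, and put $\nu=\gamma/\sqrt m$. By the inequalities of Hoeffding and Azuma, the following statements hold except with probability $O(e^{-\gamma^2m/8})$.

- Each $\hat b_j$, and the fraction of the list in each block, is within $\gamma$ of its mean.
- The test in rule 3 is passed. (Given the points, its left side has mean at least $s/2$.)
- For each $a$, the fraction of positions that are stale and have $c(x_i)=a$ is at most $\mathcal D'(K\cap c^{-1}(a))+\gamma$. (Given the earlier positions, the probability of this event is the mass of a subset of $K\cap c^{-1}(a)$.)

Also, except with probability $e^{-\nu m}/\nu$, the set $K$ contains every point of mass at least $\nu$.

Rule 1 then gives correlation at least $2\gamma$. If rule 1 does not apply, both constant functions have correlation at least $-6\gamma$, so rule 2 gives at least $-6\gamma+2\cdot4\gamma=2\gamma$.

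Under rule 3, the expected correlation is at least $8\gamma(\frac12-\gamma)\ge3\gamma$. Since $\sum_{x\notin K}\mathcal D'(x)^2\le\nu$, the correlation is below $2\gamma$ with probability at most $e^{-\gamma^2/(2\nu)}$. By (4), the failure probabilities sum to at most $\delta_0$. □

**7.3 The price of a hint** Consider a training example $(x,y)$ from $X_1$ and a sequence of $T$ hints for block 1. Let $v^{(t)}$ be the posterior mean of $\chi(x)$, given $y$ and the values at $x$ of the first $t$ hints. Define the *credit* of the example to be

$$Y=\max_{0\le t\le T}\,(v^{(t)}+\omega)_+^k .$$

We show that each hint uses up $\Omega(m)$ credit, whatever signal the booster chooses.

**Lemma 8.** *Suppose that*

*(a) the Bayes error for predicting the label of a live point of $X_1$ from $T$ hints is at least $\rho_1-d/2$, and*

*(b) $N\mu\,\mathbf E[Y]\le(T+1)m/(100\cdot8^k)$.*

*Then every $(N,Q)$-booster has error greater than $\epsilon$ with probability at least $0.9$.*

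*Proof.* We give the booster extra information. During each call it is told $c(x_1),\dots,c(x_M)$, one at a time, and it is shown each hint in full. Its view then determines the replies of $A$. The rows are independent given the view, because the likelihood of every observation factors over rows.

Generate $T$ hints for block 1 in advance. Stop the interaction just before $A$ would issue a hint for block 0 or a $(T+1)$-st hint for block 1, and call this an *overrun*. In any call, let $v_i$ be the posterior mean of $\chi(x_i)$ just before that label is revealed. Each of the following events has probability at least $0.99$.

*$E_1$: the training examples lie in distinct rows.* This follows from the size of $L$.

*$E_2$: no submitted point outside the training set is positive.* Consider such a point when it is fresh. If the live point of its row is known, the point is negative. Otherwise compare it with the unseen points of its row, of which there are at least $L'-Q$. Each has a likelihood ratio from the hints between $2^{-T}$ and $2^T$. So the point is positive with posterior probability at most $4^T/(L'-Q)=1/(100Q)$.

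*$E_3$: in every call containing a fresh training point, and for each block, the set $F$ of fresh positions in that block satisfies*

$$\sum_{i\in F}(\chi(x_i)-v_i)\le\gamma M,\qquad\sum_{i\in F}(\chi(x_i)-v_i)y_i\le\gamma M.$$

There are at most $N$ such calls, and each list is fixed before its true labels are revealed. By Azuma's inequality and (4), the failure probability is at most $4Ne^{-\gamma^2m/8}\le0.01$.

Assume these three events, and consider a call in which rule 3 applies for block $j$. Fewer than $10\gamma M$ positions are stale, and $|\hat b_j|<4\gamma$. Hence the set $F$ for this block satisfies

$$|F|\ge\frac M4,\qquad\frac1M\sum_{F}\chi(x_i)\ge-14\gamma,\qquad\frac1M\sum_F\chi(x_i)y_i\ge\frac s4-13\gamma .$$

In particular $F$ contains a positive point. By $E_2$ it is a training point, so $E_3$ covers this call.

Put $z_i=(v_i+\omega)_+$. Using $z_i\ge v_i+\omega$ gives $\frac1M\sum_Fz_i\ge\omega/4-15\gamma=15\gamma$. Using $z_i\ge v_iy_i$ gives $\frac1M\sum_Fz_i\ge s/4-14\gamma$. The average of these two bounds is at least $s/8$. By convexity,

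$$\sum_{i\in F}z_i^k\ge M(s/8)^k\ge m/8^k.\tag{5}$$

A fresh point outside the training set has $z_i=0$, by the posterior bound above. So does a fresh training point in $X_0$, since its posterior odds of being positive are at most

$$\frac{\rho_0(1-\eta)}{(1-\rho_0)\eta}\le1-2\omega\le\frac{1-\omega}{1+\omega}.$$

Thus (5) forces $j=1$. A training point in $X_1$ is fresh only once, and then contributes at most its credit. An overrun therefore requires total credit at least $(T+1)m/8^k$. By (b) and Markov's inequality, this has probability at most $0.01$.

Finally, consider any hypothesis computed from the view of the stopped interaction. Reveal all $T$ hints and the positions of all live points. For each row, take the conditional Bayes error at its live point given the hints alone. These numbers are independent across rows, and by (a) their $\mathcal D$-weighted sum has mean at least

$$(1-\mu)\rho_0+\mu(\rho_0+d/2)=\epsilon+\Delta'.$$

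At most $N+Q$ rows contain a training point or a submitted point, and every row has weight at most $1/L$. On the remaining rows the mistakes of the hypothesis are conditionally independent, with probabilities at least these Bayes errors. Two applications of Hoeffding's inequality, with our choice of $L$, show that the error exceeds $\epsilon$ with probability at least $0.99$. The five exceptional probabilities sum to at most $0.05$. □

It remains to choose $d$ and $T$.

**Theorem 2.** *Assume (4). Let $\Gamma'=\Gamma$ if $k\ne3$, and $\Gamma'=\ln(1/\epsilon)$ if $k=3$. There is a constant $\kappa>0$ such that, for every $Q$ and every*

$$N\le\kappa\,\frac{m\,\Gamma'}{\gamma^2\Delta},$$

*the following holds on some finite domain. For every $(N,Q)$-booster there are $c$, $\mathcal D$ and a weak learner with parameters $(\gamma,m,\delta_0)$ for which the booster has error greater than $\eta+\tau$ with probability at least $0.9$. For filtering boosters, the weak learner can be taken to be memoryless.*

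*Proof.* Fix $a\ge0$. At the first time that $(v^{(t)}+\omega)_+^k>a$, the posterior probability of $c(x)=1$ is at least $(1-\omega)/2\ge1/3$. So $\Pr[Y>a]\le3\Pr[Y>a,\ c(x)=1]$. Integrating over $a$ gives

$$\mathbf E[Y]\le3\rho_1\,\mathbf E[Y\mid c(x)=1].\tag{6}$$

Let $\Lambda_t$ be the likelihood ratio at $x$ from the first $t$ hints. Given $c(x)=1$, the process $\ln\Lambda_t$ is a random walk with steps $O(\gamma)$ and drift $O(\gamma^2)$. Below, $\kappa_1$ is a small absolute constant.

*First choice.* Let $d$ be any permitted value, put $u=d/\rho_1$, and take $T=\lfloor\kappa_1u^2/\gamma^2\rfloor$. By Pinsker's inequality, the laws of the $T$ hint values under the two labels are within total variation distance $u/2$. The Bayes error is then at least $\rho_1(1-u/2)$, which is (a).

Since $d\ge8\omega\rho_0$, we have $u\ge\omega$. The posterior mean is a $\frac12$-Lipschitz function of the log odds, so

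$$v^{(t)}\le\frac{\rho_1-\eta}{\rho_1+\eta-2\rho_1\eta}+\frac{|\ln\Lambda_t|}2\le u+\frac{|\ln\Lambda_t|}2.$$

The maximal form of Azuma's inequality gives

$$\mathbf E\Big[\max_{t\le T}|\ln\Lambda_t|^k\ \Big|\ c(x)=1\Big]=O\big((\gamma\sqrt T+\gamma^2T)^k\big)=O(u^k).$$

By (6), $\mu\mathbf E[Y]=O(\Delta u^{k-1})$. Thus (b) holds for $N$ up to a constant times $mu^{3-k}/(\gamma^2\Delta)$. Taking $d=\frac12-\rho_0$ gives $u\ge\sigma$, which yields the factor $\sigma^{3-k}$ for $k\le3$. Taking $d=4\Delta'$ gives $u=O(\theta)$, which yields the factor $\theta^{3-k}$ for $k>3$.

*Second choice.* If $\epsilon>1/625$, then $\ln(1/\epsilon)=O(1)$ and the first choice suffices. Otherwise take $d=4\epsilon$, so that $\rho_1\le5\epsilon$, and take $T=\lfloor\kappa_1\gamma^{-2}\ln(1/\epsilon)\rfloor$. Then

$$\mathbf E[\Lambda_T\mid c(x)=1]=(1+O(\gamma^2))^T\le\epsilon^{-1/2}.$$

The Bayes rule predicts 0 when $\Lambda_T<1/(2\rho_1)$. By Markov's inequality, its error is at least $\rho_1(1-10\sqrt\epsilon)\ge\rho_1-d/2$, which is (a). Since $Y\le2^k$, (6) gives $\mu\mathbf E[Y]=O(\Delta)$. Thus (b) holds for $N$ up to a constant times $m\ln(1/\epsilon)/(\gamma^2\Delta)$.

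Take the best of these choices, apply Lemma 8, and fix $(c,\mathcal D)$ by averaging.

For a filtering booster, let $A$ empty $K$ before each call. Lemma 7 is unaffected. On $E_1$ no point occurs in two calls, so the stale positions are the same as before, and the proof of Lemma 8 goes through unchanged. □

Without memory, and with arbitrary reuse of examples, we have the following bound. It is proved in Appendix A.

**Theorem 3.** *Assume (4) and $m\ge C\gamma^{-2}\ln^2Q$. There is a constant $\kappa>0$ such that, for $N\le\kappa m/(\epsilon\theta^k)$, the conclusion of Theorem 2 holds for every $(N,Q)$-booster with a memoryless weak learner.*

For $\tau=O(\gamma\eta)$ this bound is $\Omega(m/(\eta\gamma^k))$. It matches Theorem 1 up to logarithmic factors when $k\ge3$, and up to a constant factor when $k>3$ and $\eta$ is fixed.

## 8 Conclusion

Theorems 1 and 2 identify the number of examples needed for noise-tolerant boosting as $\Theta(m\Gamma/(\gamma^2\Delta))$, for $k\ne3$ and in the ranges stated. Two questions remain open. One is the exact logarithmic factor at $k=3$. The other is how much an efficient booster can save by reusing examples with a memoryless weak learner, outside the range where Theorem 3 is tight.

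## A Memoryless weak learners: proof of Theorem 3

Use a single block as in Section 7.2, with $T=0$, whose live points are positive with probability $\rho=\epsilon+\Delta\le\min\{2\epsilon,1/2\}$. Put $s_0=C_0\theta$ for a large absolute constant $C_0$. Let $M_0=m/s_0^k$ and $\nu=\gamma/\sqrt m$. If a list has odd length, the learner drops its last entry, so we take $M$ to be even.

**The weak learner.** It first computes a hypothesis $h$ without using $c$. If $|\frac1M\sum_i(2y_i-1)|\ge s/4$, then $h$ is the constant equal to the majority label. Otherwise let $K$ be the set of points in the first half of the list.

- At $x\in K$, $h$ is the majority of the $n_x$ labels of $x$ in the first half, with ties broken at random.
- Outside $K$, $h$ is the majority label among the second-half positions whose points are outside $K$.

Let $F$ be the set of second-half positions with $x_i\notin K$ and $y_i=1$. The learner returns $h$, except that it returns $c$ if either of the following holds.

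(i) The list has more than $M_0/200$ distinct positive points.

(ii) $s\ge s_0$, no point occurs more than $3\nu M$ times in $F$, and $\sum_{i\in F}\chi(x_i)\ge sM/16$.

**The learner is valid.** Let the list be drawn from $EX(c,\mathcal D',(1-s)/2)$, and note that $Ms^2\ge m/2$. Each concentration statement below fails with probability $O(\gamma^{-2}e^{-\Omega(\gamma\sqrt m)})$, so by (4) the total is at most $\delta_0$.

The average of $2y_i-1$ is within $s\gamma$ of $s\mathbf E_{\mathcal D'}[\chi]$. So in the first case $h$ has advantage $\gamma$, and in the second case the positive points have mass at least $1/3$. Consider the second case.

Let $\phi(r)$ be the expected correlation of the majority of $r$ labels at signal $s$. By standard binomial estimates, $\phi$ is nondecreasing, $\phi(1)=s$, and $\phi(r)=\Omega(\min\{1,s\sqrt r\})$.

Every point of mass at least $\nu$ receives at least $\nu M/4$ labels in the first half and is classified correctly. Condition on the points of the first half, and apply Hoeffding's inequality to the lighter points. This shows that $K$ contributes at least $\sum_{x\in K}\mathcal D'(x)\phi(n_x)-\gamma$ to the correlation of $h$.

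Put $b=\mathbf E_{\mathcal D'}[\chi1_{X\setminus K}]$. The second half estimates $sb$ to within $s\gamma$, so $X\setminus K$ contributes at least $|b|-2\gamma$. Thus, if $h$ does not have advantage $\gamma$, then

$$\sum_{x\in K}\mathcal D'(x)\phi(n_x)+|b|<5\gamma.\tag{7}$$

We show that (7) implies (i) or (ii).

Suppose $s\ge s_0$. Then (7) gives $\mathcal D'(K)\le1/2$. The expected contribution of each second-half position to $\sum_F\chi(x_i)$ is

$$\frac{b+s\,\mathcal D'(X\setminus K)}2\ge\frac s4-\frac{5\gamma}2,$$

so by Hoeffding's inequality the sum is at least $sM/16$. A point outside $K$ has mass $p<\nu$. By the binomial tail bound, it occurs more than $3\nu M$ times in the second half with probability at most $(p/\nu)2^{-3\nu M}$. A union bound over the points shows that (ii) holds.

Suppose instead that $s<s_0$ and that (i) fails. Put $r=\lceil(s_0/s)^2\rceil$, which is at most $3M/M_0$ because $k\ge2$. The first half has at least $M/8$ positive positions. At most $rM_0/200\le M/50$ of them are among the first $r$ occurrences of their point. So at least a fifth of the first-half positions hold a point that has already been seen $r$ times.

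By Azuma's inequality, as in Lemma 7, the points with $n_x\ge r$ then have mass at least $1/10$. The left side of (7) is therefore at least $\phi(r)/10=\Omega(\min\{1,s_0\})$. This contradicts (7) when $C_0$ is large and $\kappa_0$ is small.

**The booster fails.** Run the booster against a learner that always returns $h$. This run agrees with the true run until (i) or (ii) first holds, and it depends on $c$ only through the training sample. With probability at least $0.97$, all of the following hold:

- the training examples lie in distinct rows;
- every submitted point outside the training set is negative;
- at most $100N\rho\le M_0/200$ training points are positive.

In that case (i) never holds.

Given a training sample with distinct rows, the values of $\chi$ at the training points are independent, each with mean at most $(\rho-\eta)/\rho\le2\theta$. Consider a list that meets the multiplicity condition of (ii). By Hoeffding's inequality, the training points contribute more than $2\theta M$ to $\sum_F\chi(x_i)$ with probability at most $e^{-\theta^2/(3\nu)}\le1/(100Q)$. Since $2\theta<s_0/16$, a union bound over the calls rules out (ii), except with probability $0.01$.

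Finally, the output of this run is independent of the labels of the live points outside the training rows. By Hoeffding's inequality, its error is at least $\rho-\Delta/2>\epsilon$ with probability at least $0.99$. Averaging over $(c,\mathcal D)$ completes the proof. □
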